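\documentclass[sigconf,nonacm]{acmart}

\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{Two Trees in One Scan: A Short Proof That Tree-Based
AllReduce Is Throughput-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ballan and Cohen proved that some bandwidth-optimal AllReduce schedule
reduces and broadcasts each shard along a single tree, and that their
algorithm DualColl attains a $(1-\epsilon)^2$ fraction of the optimal
throughput in polynomial time. In their model, transfers are fully
pipelined, shards are processed separately, switches only forward,
the scheduler chooses one path per flow, and each link has the same
capacity in both directions.

We give a short, self-contained proof in the same model. Scan the flows
of a shard in dependency order and build a spanning tree greedily. We
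show in two paragraphs that the contribution of some rank never crosses
a flow of this tree. That contribution reaches every rank, so the
remaining flows contain a second spanning tree. Running each tree at
half rate proves tree optimality, and the standard Garg--K\"onemann
estimate, which we include, gives the approximation guarantee. A variant
of the scan finds disjoint reduce and broadcast trees with a common
root. This covers packet spraying with fixed routing fractions and
shortens the proof of a recent theorem of Morawietz on one-way gossip.
\end{abstract}

\maketitle

\section{Introduction}

AllReduce leaves every worker in a distributed computation with the
reduction of all workers' arrays. When the arrays are large, link
bandwidth limits its speed. A common strategy cuts the data into shards,
reduces each shard up a spanning tree, and sends the result back down.
Choosing the trees and their rates is then a fractional packing
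problem~\cite{blink,forestcoll}.

Not every schedule has this form. In recursive doubling, for instance,
every rank computes the final value for itself. Ballan and
Cohen~\cite{dualcoll} showed that, in the symmetric single-path model of
Section~\ref{sec:model}, such schedules are never faster than the best
tree packing. Their algorithm DualColl approximates that packing, and
therefore approximates the best of all schedules in the model.

Most of their proof concerns tree optimality. Six lemmas equalize rates,
rewrite payloads, eliminate roots one at a time, prune both phases to
trees, and make the two trees agree. Two later papers offer other
routes. Morawietz~\cite{morawietz} finds a common root for the two phases
through a nested sequence of vertex sets. Yang~\cite{yang} derives a
partition formula for the optimum and shows that trees attain it.

Our starting point is that no common root is needed. Since links are
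symmetric, any two disjoint \emph{undirected} spanning trees among the
flows of a shard will do. The first can be chosen greedily, and the
second is traced out by the contribution of a single rank.

This paper contributes the following:
\begin{itemize}[leftmargin=*,itemsep=0.3em]
  \item We prove tree optimality (Theorem~\ref{thm:trees}) from one
  elementary lemma. The proof uses no root elimination, no
  linear-programming duality, and no tree-packing theorem. It also shows
  that an optimal schedule exists.

  \item We adapt the scan to find an in-tree and an out-tree that share
  a root but no flow (Lemma~\ref{lem:directed}). Thus the stronger
  directed structure obtained in~\cite{dualcoll,morawietz} has a short
  proof as well.
\end{itemize}
The theorems are known; our contribution is the two scans that prove
them. The averaging over link directions and the tree oracle come
from~\cite{dualcoll}, and the analysis of the price updates comes from
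Garg and K\"onemann~\cite{gk}. We prove these steps too, so that no
result of either paper is assumed.

Section~\ref{sec:model} fixes the model and states the two theorems.
Section~\ref{sec:trees} proves tree optimality, and
Section~\ref{sec:algorithm} proves the approximation guarantee.
Section~\ref{sec:spraying}, on which neither proof depends, treats packet
spraying. Section~\ref{sec:related} compares our argument with earlier
ones, and Section~\ref{sec:conclusion} concludes.

\section{Model and DualColl Foundation}
\label{sec:model}

We work in the scheduler-routed model of~\cite{dualcoll}.

\subsection{Network and Schedules}

The network is a connected directed graph $G$ with $N$ vertices and a
set $E$ of $m$ edges. Each edge $e$ has a reverse $\bar e$, and the
capacities satisfy $C_e=C_{\bar e}>0$. A set $R$ of $n\ge2$ vertices,
the \emph{ranks}, takes part in the collective. All other vertices only
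forward traffic.

Each rank starts with an array of size $X$. A \emph{schedule} divides
the array positions into finitely many \emph{shards} of sizes $s_i>0$,
with $\sum_i s_i=X$, and gives each shard a finite set of \emph{flows}.
A flow $f$ goes from one rank to another along a directed path $P_f$ of
$G$, at a rate $b_f>0$. Its payload is a partial reduction of its shard
and has the size of that shard. The sender computes the payload from its
own contribution and from incoming flows of the same shard, on which $f$
is said to \emph{depend}. Dependencies are acyclic, and each rank must
end with the full reduction of each shard. Flows that feed no output are
discarded. The schedule is \emph{feasible} if
\[
  \sum_{f:\,e\in P_f} b_f\le C_e \qquad\text{for all } e\in E,
\]
where the sum includes the flows of all shards.

Dependent flows are pipelined and start-up delays are ignored. The
completion time $\tau$ is therefore the maximum of $s_i/b_f$ over all
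shards $i$ and their flows $f$. The \emph{throughput} is $X/\tau$, and a
feasible schedule of maximum throughput is \emph{bandwidth-optimal}.

\subsection{Tree Packings}

A \emph{routed tree} $T$ is a spanning tree on $R$ with two physical
paths for each edge $\{u,v\}$, one from $u$ to $v$ and one from $v$ to
$u$. It is \emph{mirrored} if the two paths of every edge are reverses
of each other. Let $A_{e,T}$ count the paths of $T$ that use $e$. A
\emph{packing} assigns rates $\lambda_T\ge0$ to routed trees so that
\begin{equation}
  \sum_T A_{e,T}\lambda_T\le C_e \qquad\text{for all } e\in E.
  \label{eq:packing}
\end{equation}
Its \emph{value} is $\sum_T\lambda_T$. There are finitely many routed
trees, and each uses some edge, so the packings form a compact set. The
value thus attains a maximum $\OPT>0$.

A packing of value $\Lambda>0$ defines a \emph{tree schedule}. Give each
tree with $\lambda_T>0$ a shard of size $X\lambda_T/\Lambda$. Reduce this
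shard along $T$ to any root and broadcast it back along $T$, with all
flows at rate $\lambda_T$. This schedule is feasible
by~\eqref{eq:packing}. It completes at time $X/\Lambda$, so its
throughput is $\Lambda$.

\subsection{The Two Guarantees}

The following results are Theorems~2.1 and~4.2 of~\cite{dualcoll},
together with the running time given there.

\begin{theorem}[Tree optimality]
\label{thm:trees}
In the model above, with single-path routing and symmetric capacities,
the maximum throughput of a feasible AllReduce schedule is $\OPT$. It is
attained by a schedule that reduces each shard to one root along a
mirrored tree and broadcasts it back along that tree.
\end{theorem}

\begin{theorem}[Approximation guarantee]
\label{thm:approx}
In the same model, for $0<\epsilon<1$, DualColl
(Algorithm~\ref{alg:dualcoll}) returns a packing of value at least
$(1-\epsilon)^2\,\OPT$ using
\[
  O\!\left(\frac{m\log m}{\epsilon^2}
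  \bigl[n(m+N)\log N+n^2\bigr]\right)
\]
arithmetic operations. Its tree schedule has at least $(1-\epsilon)^2$
times the throughput of any feasible schedule.
\end{theorem}

\section{Optimality of Tree Schedules}
\label{sec:trees}

We find two spanning trees among the flows of each shard, and then let
each tree handle half of that shard.

\paragraph{Setting.}
Consider a finite sequence of flows between ranks. Give each rank its
own \emph{token}, and let each flow in turn copy to its receiver all
tokens that its sender then holds. We say that the flow \emph{carries}
these tokens. The sequence is \emph{complete} if every rank ends with
every token. Distinct flows with the same endpoints count as parallel
edges.

The flows of a shard, listed in any order that respects dependencies,
form a complete sequence. Indeed, by induction along the list, a flow
carries the token of each rank whose contribution enters its payload,
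and each rank's output involves all contributions.

\begin{lemma}[Two trees]
\label{lem:two}
A complete sequence of flows, with directions ignored, contains two
spanning trees on $R$ that share no flow.
\end{lemma}

\begin{proof}
Scan the sequence, tracking the connected components that the flows seen
so far form on $R$. Color a flow \emph{red} if it joins two components.
Each component has a \emph{leader}: at first every rank leads itself,
and when a red flow joins two components, the leader on the
\emph{receiving} side leads the union. By completeness the scan ends
with one component, so the red flows form a spanning tree. The final
leader $r$ has led its component throughout.

No red flow carries the token of $r$. This is because the token is
always confined to the component of $r$, so such a flow would be sent
from that component, and $r$ would stop being a leader. Yet the token
reaches every rank. Hence the flows that are not red connect $R$, and
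they contain a second spanning tree.
\end{proof}

For example, recursive doubling on four ranks gives the sequence
\[
  \mathbf{1{\to}2},\ 2{\to}1,\ \mathbf{3{\to}4},\ 4{\to}3,\
  \mathbf{1{\to}3},\ 3{\to}1,\ 2{\to}4,\ 4{\to}2,
\]
with the red flows in bold. The final leader is $4$. Its token travels
on $4{\to}3$, $3{\to}1$ and $4{\to}2$, which form the second tree.

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Take any feasible schedule, with completion time $\tau$, and apply
Lemma~\ref{lem:two} to each shard $i$. Make its two trees mirrored by
routing each chosen flow $f$ along $P_f$ and its reverse, and give each
tree the rate $s_i/(2\tau)$. If a routed tree arises more than once, add
its rates. The total rate is $X/\tau$.

Each flow $f$ is chosen for at most one tree, whose rate is
$s_i/(2\tau)\le b_f/2$. The load on an edge $e$ is therefore at most
\[
  \sum_{f:\,e\in P_f}\frac{b_f}{2}
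  +\sum_{f:\,\bar e\in P_f}\frac{b_f}{2}
  \;\le\;\frac{C_e+C_{\bar e}}{2}\;=\;C_e .
\]
We have obtained a packing of mirrored trees with value $X/\tau$, so
$X/\tau\le\OPT$.

The tree schedule of an optimal packing has throughput $\OPT$. Applying
the construction to that schedule gives an optimal packing of mirrored
trees, whose tree schedule has the required form.
\end{proof}

\section{The Approximation Algorithm}
\label{sec:algorithm}

This section analyzes DualColl with its original parameters. The oracle
is that of~\cite{dualcoll}, and the calculation is that of~\cite{gk}.

\subsection{Prices and the Tree Oracle}

Given prices $y_e>0$, write
\[
  \cost_y(T)=\sum_e A_{e,T}\,y_e,
  \qquad
  D=\sum_e C_e\,y_e ,
\]
and let $d_y$ be the shortest-path distance in $G$ under these prices.
The paths of a routed tree are chosen independently, and their prices
add. The cheapest routing of a given spanning tree thus costs
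$d_y(u,v)+d_y(v,u)$ for each of its edges $\{u,v\}$. Consequently, a
minimum spanning tree on $R$ for these weights, routed along shortest
paths, minimizes $\cost_y$. With $n$ runs of Dijkstra's algorithm and
one of Prim's, we find this tree and its loads in
$O(n(m+N)\log N+n^2)$ operations. This bound also covers the rest of an
iteration of Algorithm~\ref{alg:dualcoll}.

\begin{algorithm}[h]
\caption{DualColl, after Ballan and Cohen}
\label{alg:dualcoll}
\begin{algorithmic}[1]
\State $\gamma\gets(1+\epsilon)\bigl((1+\epsilon)m\bigr)^{-1/\epsilon}$
\State $L\gets\log_{1+\epsilon}\bigl((1+\epsilon)/\gamma\bigr)$
\State $\lambda\gets0$; \ $y_e\gets\gamma/C_e$ for all $e$
\While{$D<1$}
  \State $T^\star\gets$ a routed tree minimizing $\cost_y$
  \State $\Delta\gets\min\{C_e/A_{e,T^\star}: A_{e,T^\star}>0\}$
  \State $\lambda_{T^\star}\gets\lambda_{T^\star}+\Delta$
  \State $y_e\gets y_e(1+\epsilon A_{e,T^\star}\Delta/C_e)$ for all $e$
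\EndWhile
\State \Return $\lambda/L$
\end{algorithmic}
\end{algorithm}

\subsection{Guarantee and Running Time}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
\emph{Feasibility and time.}
Let $\ell_e=\sum_T A_{e,T}\lambda_T/C_e$. An iteration raises $\ell_e$
by some $z_e\in[0,1]$ and multiplies $y_e$ by $1+\epsilon z_e$, which
lies between $(1+\epsilon)^{z_e}$ and $1+\epsilon$. An iteration starts
only when $D<1$, so at all times
\[
  \gamma(1+\epsilon)^{\ell_e}\le C_e y_e<1+\epsilon .
\]
Hence $\ell_e<L$, and $\lambda/L$ is a packing. Each iteration has
$z_e=1$ for some $e$, so there are fewer than
$mL=O(m\log m/\epsilon^2)$ iterations.

\emph{Value.}
Let $\lambda^{\mathrm{opt}}$ be an optimal packing. In each iteration,
the choice of $T^\star$ and~\eqref{eq:packing} give
\[
  \OPT\cdot\cost_y(T^\star)
  \le\sum_T\lambda^{\mathrm{opt}}_T\cost_y(T)\le D .
\]
The iteration adds $\epsilon\Delta\cost_y(T^\star)$ to $D$, and so
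multiplies $D$ by at most $\exp(\epsilon\Delta/\OPT)$. Initially
$D=m\gamma$, and at termination $D\ge1$. The final sum
$\Lambda=\sum_T\lambda_T$ therefore satisfies
\[
  \frac{\epsilon\Lambda}{\OPT}
  \ge\ln\frac1{m\gamma}
  =(1-\epsilon)\,L\ln(1+\epsilon),
\]
where both sides of the equality are
$(1/\epsilon-1)\ln((1+\epsilon)m)$. Since
$\ln(1+\epsilon)\ge\epsilon(1-\epsilon)$, we get
$\Lambda/L\ge(1-\epsilon)^2\,\OPT$. The comparison with arbitrary
schedules follows from Theorem~\ref{thm:trees}.
\end{proof}

\section{Extension to Packet Spraying}
\label{sec:spraying}

Under congestion-oblivious packet spraying, a flow $f$ places load
$b_f\,p_e(f)$ on edge $e$, for fixed fractions $p_e(f)\ge0$. Reversing a
flow need not mirror its load, so the two trees must now respect the
directions of the flows. We obtain such trees by postponing each merge
until a leader's own token escapes.

\begin{lemma}[Two directed trees]
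\label{lem:directed}
For every complete sequence there is a rank $r$ such that the flows
carrying the token of $r$ contain a spanning out-tree rooted at $r$, and
the other flows contain a spanning in-tree rooted at $r$.
\end{lemma}

\begin{proof}
Scan the sequence, keeping a partition of $R$ into \emph{groups}, each
led by one of its members. Start from singletons. When a flow carries a
leader's token out of that leader's group, merge the group into the
receiver's group, whose leader leads the union. We claim that each group
$Q$, with leader $q$, always has two properties:
\begin{enumerate}[label=(\alph*),leftmargin=*]
  \item No rank outside $Q$ has held the token of $q$.
  \item Every rank in $Q$ has a directed walk to $q$, inside $Q$, along
  scanned flows that do not carry the token of $q$.
\end{enumerate}
Property~(a) holds because a leader loses its role as soon as its token
leaves its group. Property~(b) holds initially and needs checking only
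at a merge. Suppose that $f=(u,v)$ merges $Q'$, led by $q'$, into $Q$.
From any rank of $Q'$, walk to $q'$ using~(b), follow the token of $q'$
to $u$, and take $f$. By (a) and~(b) for $Q'$, all these flows have their
senders in $Q'$. By~(a) for $Q$, none of them carries the token of $q$.
Continuing from $v$ to $q$ by~(b) gives the required walk.

At the end, completeness and~(a) leave a single group. Let $r$ be its
leader. By~(b), every rank reaches $r$ along flows that do not carry the
token of $r$, so these flows contain the in-tree. The flows that first
deliver this token to each other rank form the out-tree.
\end{proof}

\begin{theorem}[Tree pairs suffice]
\label{thm:pairs}
Suppose that flows load the edges by fixed fractions, and allow
asymmetric capacities. Every feasible schedule can be replaced, without
increasing any load or the completion time, by one that reduces each
shard along an in-tree and broadcasts it along an out-tree with the same
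root.
\end{theorem}

\begin{proof}
Let $\tau$ be the completion time. For each shard $i$, keep only the two
trees of Lemma~\ref{lem:directed}. Send subtree reductions along the
in-tree and the final value along the out-tree; these new dependencies
are acyclic. Run each retained flow $f$ at rate $s_i/\tau\le b_f$, with
its original routing. No flow is used twice, so no load grows, and each
shard completes at time $\tau$.
\end{proof}

This is the structural fact behind the tree-pair formulation
in~\cite[Section~5.2]{dualcoll}.

\section{Related Work}
\label{sec:related}

\paragraph{Tree packing for collectives.}
Blink~\cite{blink} and ForestColl~\cite{forestcoll} build collective
schedules from packings of spanning trees. Yang~\cite{yang} proves more
than tree optimality: his results include a partition formula for the
optimum, an exact algorithm, and extensions to switches that copy or
reduce. His nonconstructive proof that trees attain the formula uses
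linear-programming duality and an analysis of a shortest-path forest.
Our argument converts a schedule into a packing directly, with no need
to evaluate the optimum. Zhou and Sun~\cite{zhousun} bound AllReduce
rates under general network coding, which lies outside our model.

\paragraph{One-way gossip.}
A complete sequence is a gossip scheme with one-way calls. Harary and
Schwenk~\cite{hs} showed that such a scheme needs $2n-2$ calls, and
Wolfson and Segall~\cite{ws} related its minimum cost, for symmetric
call costs, to twice the weight of a minimum spanning tree.
Lemma~\ref{lem:two} can also be deduced from the Harary--Schwenk bound.
Contracting the parts of a partition into $k$ sets shows that at least
$2k-2$ flows cross it, and the tree-packing theorem of
Tutte~\cite{tutte} and Nash-Williams~\cite{nw} then supplies two trees.
That route leaves the construction to the tree-packing theorem. Our scan
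needs neither result, and it implies the $2n-2$ bound. Its red tree is
the one that Kruskal's algorithm~\cite{kruskal} selects when flows are
weighted by their positions in the sequence.

The closest combinatorial work is by Morawietz~\cite{morawietz}. He
proves that the arcs of a digraph can be ordered into a complete
sequence exactly when they contain disjoint spanning in- and out-trees
with a common root, and he obtains the statement of Lemma~\ref{lem:two}
as a corollary. His proof builds nested sets according to when they stop
receiving calls, selects a root in the innermost set, forms an in-tree
from latest departures, and verifies a cut condition for the out-tree by
induction over the sets. Lemma~\ref{lem:directed} proves this direction
of his theorem with one scan and two invariants.

\paragraph{DualColl.}
The model, the algorithm, and the three theorems above are due to Ballan
and Cohen~\cite{dualcoll}. We retain their device of halving each shard
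and averaging the two directions of a link (their Lemma~3.6).
Lemma~\ref{lem:two} and the inequality $s_i/\tau\le b_f$ replace their
Lemmas~3.1--3.5. The groups of Section~\ref{sec:spraying} are related to
their root elimination, which merges the sets served by two roots along
a last flow between such sets. Their procedure modifies the schedule at
each merge and must check that it remains valid. Both of our scans leave
the sequence unchanged.

\section{Conclusion}
\label{sec:conclusion}

In the pipelined shard model with symmetric links and single-path
routing, tree optimality follows from one observation: the greedy
spanning tree of a shard's flows never carries the contribution of its
final leader. That contribution traces a second tree, and the two trees
at half rate match the original throughput. Together with the standard
price analysis, this proves the DualColl guarantee against all schedules
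in the model.

\end{document}
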